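\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Inadmissible shrinkage priors that no other prior improves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For estimation of a normal mean vector or matrix, we ask whether a prior whose generalized Bayes estimator is inadmissible can be replaced by a better prior that does not depend on the noise level.
Second-order asymptotics suggests that it can, and double shrinkage priors were proposed on this basis.
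We show that this fails for standard priors.
The tool is an extension of the recurrence criteria of Brown and Eaton in which the sample size may be chosen anew at each step of the Markov chain.
In every dimension $d\geq3$, there are inadmissible superharmonic power priors for which no other prior is at least as good at all noise levels.
In high dimension, the critical effective dimension of power priors for this property is four, whereas it is two for admissibility.
The property is shared by a range of double shrinkage priors, by the usual hierarchical prior for shrinkage towards the grand mean, and by the block-wise Stein prior with two large blocks.
The last result disproves a conjecture of Brown and Zhao for every homogeneous shrinkage factor.
On the other hand, asymptotic improvements can be made exact by an explicit correction of the posterior mean.
The negative results extend to Bayesian predictive densities.
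\end{abstract}

\section{Introduction}
Let $Y\sim{\rm N}_d(\theta,N^{-1}I_d)$ be the average of a normal sample of size $N$, and consider estimation of $\theta$ under the loss $\|\hat\theta-\theta\|^2$.
A mean matrix under the Frobenius loss is included by vectorization, and $\|\cdot\|$ then denotes the Frobenius norm.
We let $N$ be any positive number, so that it also absorbs the variance of one observation.
Write $\phi_N$ for the density of ${\rm N}_d(0,N^{-1}I_d)$.
A prior is a nonzero measure $\pi$ whose marginal density $m_{\pi,N}=\phi_N*\pi$ is finite at the sample sizes under consideration.
Its generalized Bayes estimator and risk are
\[
\hat\theta_\pi(y)=\E_\pi[\theta\mid y]=y+N^{-1}\nabla\log m_{\pi,N}(y),\qquad R_N(\theta,\pi)=\E_\theta\|\hat\theta_\pi(Y)-\theta\|^2 .
\]

\cite{Stein74} showed that superharmonic priors improve on the uniform prior, and the same prior does so for every $N$.
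Basic examples are the power priors
\begin{align}
\pi_D(\theta)=\|\theta\|^{D-d},\qquad 2\leq D\leq d, \label{power}
\end{align}
of which $\pi_2$ is Stein's prior.
Other examples are the singular value shrinkage prior of \cite{MK15} for $M\in\R^{n\times p}$, $n\geq p+2$, and the block-wise Stein prior for blocks $\theta^{(b)}\in\R^{d_b}$:
\[
\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-p-1)/2},\qquad \pi_{\rm BS}(\theta)=\prod_{b=1}^B\|\theta^{(b)}\|^{-(d_b-2)_+}.
\]
All of these are \emph{homogeneous}: $\pi(sA)=s^D\pi(A)$ for all $s>0$ and Borel sets $A$.
We call $D$ the \emph{effective dimension}.
It equals $p^2+p$ for $\pi_{\rm SVS}$ and $\sum_b\min(d_b,2)$ for $\pi_{\rm BS}$.

These priors give inadmissible estimators when $D>2$ \citep{Brown71,BZ09,MKS}.
\citet[Remark 3.2]{BZ09} conjectured that multiplying $\pi_{\rm BS}$ by a Stein-type factor produces a better prior.
\cite{MKS} formulated this with the factor $\|\theta\|^{-\gamma}$ and applied the same idea to $\pi_{\rm SVS}$.
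For these double shrinkage priors, they showed that the risk at a fixed point where the prior is smooth changes by
\begin{align}
N^{-2}\,\gamma(\gamma-2D+4)\,\|\theta\|^{-2}+o(N^{-2}). \label{second}
\end{align}
The leading term is negative for small $\gamma>0$ exactly when $D>2$.
This suggests that Stein's argument can be repeated: whenever a prior is inadmissible, some second factor should improve it for every $N$.

We show that this is not so, whatever the second factor may be.
Say that $\pi$ is \emph{unimprovable beyond $N_0$} if every prior $\nu$ with
\[
R_N(\theta,\nu)\leq R_N(\theta,\pi)\qquad\text{for all }\theta\in\R^d\text{ and all }N>N_0
\]
is a constant multiple of $\pi$.
When $N_0=0$ we simply say \emph{unimprovable}.
The competitor $\nu$ need not be invariant or have a density.
If $\pi$ is homogeneous and unimprovable, then by scaling no other homogeneous prior is at least as good even at one value of $N$.
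We obtain a general criterion for unimprovability and use it to prove that the following priors, each inadmissible at every $N$, are unimprovable.
\begin{enumerate}
\item The power prior $\pi_D$ with $D$ slightly larger than $2$, in every dimension $d\geq3$.
\item The power prior $\pi_D$ with any fixed $D\in(2,4)$, when $d$ is large. The constant $4$ is sharp, because $\pi_D$ is improved by another power prior whenever $D>4d/(d+2)$.
\item The double shrinkage prior $\pi_{\rm SVS}(M)\|M\|^{-\gamma}$ with $p\geq2$ and $p^2+p-4\leq\gamma<p^2+p-2$, when $n$ is large.
\item The block-wise Stein prior with two large blocks. Hence the conjecture of Brown and Zhao, in the form studied by \cite{MKS}, is false at every sample size.
\item The prior defined by $\theta_i\sim{\rm N}(\mu,\tau^2)$ with the uniform hyperprior on $(\mu,\tau^2)$, when $d$ is large.
\item The prior $\exp(\varepsilon\sum_i\cos\theta_i)$ with $d\geq3$ and $\varepsilon\neq0$. This prior is even unimprovable beyond every $N_0$.
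\end{enumerate}
For each fixed $N$ a better prior exists, since generalized Bayes estimators form a complete class \citep{Brown71}.
In these examples it necessarily depends on $N$.
The obstruction disappears if the improved estimator is not required to be a posterior mean of $\theta$: we give a formula that turns expansions such as \eqref{second} into exact dominance.

The closest earlier results are the recurrence criteria of \cite{Brown71} and \cite{Eaton92}.
They concern one sample size, as do their applications to hierarchical priors \citep{BST05,MS21} and the recent geometric treatment of \cite{Roshka}.
Comparisons of priors across sample sizes were made asymptotically by \cite{Hartigan98} and \cite{Komaki06}.
We use Eaton's Markov kernel and the risk identities of \cite{GLX06} and \cite{BGX08}.
The mechanism behind our examples is that switching among transient chains can produce a recurrent one, which is known for random walks \citep{PPS13}.

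Section~\ref{sec_inad} gives the exact improvement formula, and Section~\ref{sec_crit} gives the criterion.
Sections~\ref{sec_power}, \ref{sec_double} and \ref{sec_periodic} apply the criterion to the priors listed above.
Section~\ref{sec_pred} deals with prediction.
Two lemmas on a high-dimensional limit are proved in the Appendix.

\section{Inadmissibility at each sample size}\label{sec_inad}
We first fix the class of priors to be improved.
Let $\cB(x,r)$ be the ball with center $x$ and radius $r$.
We call $\pi$ \emph{doubling} if it has a density that is positive almost everywhere and, for some constant $\Lambda$,
\[
\pi(\cB(x,2r))\leq\Lambda\,\pi(\cB(x,r))<\infty\qquad\text{for all }x\in\R^d,\ r>0 .
\]
A positive superharmonic prior is doubling with $\Lambda=2^d$, because its averages over $\cB(x,r)$ do not increase with $r$.
This covers $\pi_D$, $\pi_{\rm BS}$ and $\pi_{\rm SVS}$ \citep[Theorem 2]{MK15}.
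Products of doubling priors in separate variables are doubling.

A homogeneous doubling prior remains doubling when it is multiplied by a homogeneous function that is positive and continuous off the origin, provided that the new effective dimension $D$ is positive.
Indeed, the factor is comparable to a constant on $\cB(x,2r)$ if $\|x\|\geq4r$, and otherwise both balls have mass comparable to $r^D$.

The map $\theta\mapsto\sqrt N\theta$ reduces the sample size to one and preserves $\Lambda$.
Throughout, $c$ and $C$ are positive constants that may change from line to line.

\begin{lemma}\label{lem_doubling}
Let $\pi$ be doubling and $N=1$.
Then $m_{\pi,1}$ and $1/m_{\pi,1}$ grow at most polynomially.
For all $y$ and all unit vectors $e$,
\[
\E_\pi[\|\theta-y\|^2\mid y]\leq C,\qquad\|\nabla\log m_{\pi,1}(y)\|\leq C,\qquad\pi(\cB(y+2e,1)\mid y)\geq c,
\]
where $c$ and $C$ depend only on $\Lambda$ and $d$.
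\end{lemma}
\begin{proof}
Iterating the doubling inequality gives $\pi(\cB(x,1))\leq C(1+\|x-y\|)^C\pi(\cB(y,1))$ for all $x,y$.
Covering $\R^d$ by unit balls centered on a lattice, we get
\[
\int(1+\|\theta-y\|^2)\phi_1(y-\theta)\pi(\dd\theta)\leq C\pi(\cB(y,1)).
\]
The integral of $\phi_1(y-\theta)$ over $\cB(y+2e,1)$ with respect to $\pi$ is at least $c\,\pi(\cB(y,1))$.
All the assertions follow.
\end{proof}

For smooth positive $\pi$ and $h$, Lemma A.1 of \cite{MKS} states that replacing $\pi$ by $h\pi$ lowers the risk by $N^{-2}s(\theta)+o(N^{-2})$, where $v=\nabla\log h$ and
\begin{align}
2\dv(\pi v)+\pi\|v\|^2=-\pi s. \label{flow}
\end{align}
The next theorem is an exact counterpart.
For the uniform prior, it amounts to the familiar averaging of translates of an improved estimator.

\begin{theorem}\label{th_transfer}
Let $\pi$ be doubling.
Suppose that a vector field $v$ and a function $s\geq0$ satisfy \eqref{flow} in the sense of distributions, and that $\int_{\cB(0,r)}(\|v\|^2+s)\dd\pi$ is bounded by a polynomial in $r$.
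Then the risk of $\E_\pi[\theta+N^{-1}v(\theta)\mid Y]$ is
\[
R_N(\theta,\pi)-N^{-2}\,\E_\theta\big[\E_\pi[s\mid Y]+\tr{\rm Cov}_\pi(v\mid Y)\big].
\]
In particular, if $\pi$ is homogeneous with $D>2$ and $0<\gamma\leq2(D-2)$, then
\begin{align}
\E_\pi\left[\left(1-\frac{\gamma}{N\|\theta\|^2}\right)\theta\ \Big|\ Y\right] \label{exact}
\end{align}
has strictly smaller risk than $\hat\theta_\pi$ for all $\theta$ and $N$.
\end{theorem}
\begin{proof}
Let $m=m_{\pi,N}$ and $\bar v(y)=\E_\pi[v\mid y]$, so that $m\bar v=\phi_N*(\pi v)$.
By Lemma~\ref{lem_doubling}, $\bar v$ and its derivatives grow at most polynomially.
Stein's lemma shows that adding $N^{-1}\bar v$ to $\hat\theta_\pi$ changes the risk by
\[
N^{-2}\,\E_\theta\left[\frac{2\dv(m\bar v)}{m}+\|\bar v\|^2\right].
\]
Convolving \eqref{flow} with $\phi_N$ gives $2\dv(m\bar v)/m=-\E_\pi[s+\|v\|^2\mid y]$, which proves the formula.

In the homogeneous case, $\pi/\|\theta\|^2$ is locally integrable and homogeneous of degree $D-2-d$.
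Euler's identity gives $\dv(\pi\theta/\|\theta\|^2)=(D-2)\pi/\|\theta\|^2$ in the sense of distributions.
Thus $v=-\gamma\theta/\|\theta\|^2$ satisfies \eqref{flow} with $s=\gamma(2D-4-\gamma)/\|\theta\|^2\geq0$, and its posterior covariance is nonzero.
\end{proof}

With $\pi=\pi_{\rm SVS}$ or $\pi_{\rm BS}$, the estimator \eqref{exact} thus improves on $\hat\theta_\pi$ in finite samples for the whole range of $\gamma$ suggested by \eqref{second}.

\section{Criterion for improvement by another prior}\label{sec_crit}
We now ask when an improvement can come from a prior.
Let $\pi$ be doubling.
Starting at $\theta$, draw $Y\sim{\rm N}_d(\theta,N^{-1}I_d)$ and then draw $\theta'$ from the posterior under $\pi$.
This defines the Markov kernel of \cite{Eaton92},
\[
P_Nf(\theta)=\E_\theta\big[\E_\pi[f(\theta')\mid Y]\big].
\]
It leaves $\pi$ invariant, and each $P_N(\theta,\cdot)$ is equivalent to Lebesgue measure.
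For a nonempty set $\cN\subset(0,\infty)$, we call $\{P_N\}_{N\in\cN}$ \emph{jointly recurrent} if every bounded measurable $f$ such that
\[
P_Nf\leq f\quad\text{a.e. for every }N\in\cN
\]
is constant almost everywhere.
For a single $N$ this is the usual characterization of recurrence.

For a second prior $\nu$, put
\[
\ell_N=\log\frac{m_{\nu,N}}{m_{\pi,N}},\qquad U_N(\theta)=\E_\theta[\ell_N(Y)]\in(-\infty,\infty].
\]
If $\nu=h\pi$, then $\log h(\theta)-U_N(\theta)=\E_\theta[\log\nu(\theta\mid Y)-\log\pi(\theta\mid Y)]$.
This is the amount by which $\nu$ improves the expected logarithmic score of the posterior density.
For this score we have a necessary and sufficient condition.

\begin{theorem}\label{th_log}
Let $\pi$ be doubling.
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a prior $\nu=h\pi$, not a multiple of $\pi$, such that $\log h\geq U_N$ a.e. for every $N\in\cN$.
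\item[(b)] The family $\{P_N\}_{N\in\cN}$ is not jointly recurrent.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (b).
Adding a constant, we find a bounded nonconstant $h\geq1$ with $P_Nh\leq h$ a.e. for all $N\in\cN$.
Jensen's inequality gives $U_N\leq\log P_Nh\leq\log h$, which is (a).

Assume (a).
Fix $N\in\cN$, rescale so that $N=1$, and omit the subscript $N$.
All constants below depend only on $\Lambda$ and $d$.

We first show that the posterior under $\nu$ stays near the observation.
Let $g=\nabla\log m_\nu(y)$.
The function $\log m_\nu(y)+\|y\|^2/2$ is convex and $\log m_\pi$ is Lipschitz, so
\begin{align}
\ell(y+a)\geq\ell(y)+g^\top a-\|a\|^2/2-C\|a\|. \label{semiconvex}
\end{align}
Averaging over $a\sim{\rm N}_d(0,I_d)$ gives $U\geq\ell-C$, and hence $h\geq e^{\ell-C}$ a.e.
Therefore
\[
1=\E_\pi[h(\theta')e^{-\ell(y)}\mid y]\geq e^{-C}\,\E_\pi[e^{\ell(\theta')-\ell(y)}\mid y]\geq c\,e^{\|g\|}.
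\]
In the last step we used \eqref{semiconvex} and Lemma~\ref{lem_doubling} on $\cB(y+2e,1)$, where $e$ is a unit vector with $g=\|g\|e$.
Thus $\|\nabla\log m_\nu\|\leq C$.
It follows that
\[
\E_\nu[e^{a^\top(\theta'-y)}\mid y]=e^{\|a\|^2/2}\frac{m_\nu(y+a)}{m_\nu(y)}\leq e^{\|a\|^2/2+C\|a\|},
\]
and so $\E_\nu[\|\theta'-y\|^2\mid y]\leq C$.

Next we bound the change of $\log h$ in one step of the chain.
The ratio of the two posterior densities is $\kappa=h(\theta')e^{-\ell(y)}$, and $\E_\pi[\kappa\mid y]=1$.
Let $H(y)=\E_\pi[(\sqrt\kappa-1)^2\mid y]$.
Since $\nabla\ell(y)=\E_\pi[(\theta'-y)(\kappa-1)\mid y]$, the Cauchy--Schwarz inequality gives
\begin{align}
\|\nabla\ell(y)\|^2\leq\E_\pi[\|\theta'-y\|^2(\sqrt\kappa+1)^2\mid y]\,H(y)\leq CH(y). \label{hell}
\end{align}
Fix $\theta$ with $U(\theta)\leq\log h(\theta)<\infty$, draw $(Y,\theta')$ as in the definition of $P$, and put
\[
X=\ell(Y)-U(\theta)+2(\sqrt\kappa-1).
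\]
From $\log\kappa\leq2(\sqrt\kappa-1)$ we have $\log h(\theta')\leq\log h(\theta)+X$.
Also $\E X=-\E_\theta H(Y)$.
The Gaussian Poincar\'e inequality and \eqref{hell} give
\[
\E X^2\leq2\E_\theta\|\nabla\ell(Y)\|^2+8\E_\theta H(Y)\leq C\,\E_\theta H(Y).
\]
Hence $\E[X+\lambda X^2]\leq0$ for some $\lambda>0$ that depends only on $\Lambda$ and $d$.

Finally, we use the function $\Psi(x)=1/\max(1,1-\lambda x)$, which underlies the inequality of \cite{DS65}.
For $x<0$ and all real $s$,
\begin{align}
\Psi(x+s)\leq\Psi(x)+\lambda\Psi(x)^2(s+\lambda s^2). \label{DS}
\end{align}
To see this, put $b=1-\lambda x>1$ and $z=\lambda s$.
If $z\leq b-1$, then \eqref{DS} follows from
\[
\frac1{b-z}=\frac1b+\frac z{b^2}+\frac{z^2}{b^2(b-z)}.
\]
For larger $z$, the left side of \eqref{DS} is constant and the right side increases.

For a real number $u$, let $f=\Psi(\log h-u)$.
Where $\log h(\theta)<u$, monotonicity of $\Psi$ and \eqref{DS} give $Pf(\theta)\leq f(\theta)$.
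Elsewhere $f(\theta)=1\geq Pf(\theta)$.
Since $\lambda$ does not depend on $N$, the same $f$ works for every $N\in\cN$.
It is not a.e. constant when $u$ is large, and (b) follows.
\end{proof}

The next lemma removes the assumption that $\nu$ has a density and prepares the passage to other losses.

\begin{lemma}\label{lem_limit}
Let $\pi$ be doubling and let $\{P_N\}_{N\in\cN}$ be jointly recurrent.
If a prior $\nu$ satisfies $U_N(\theta)\leq\limsup_{N'\to\infty}U_{N'}(\theta)$ for all $\theta$ and all $N\in\cN$, then $\nu$ is a multiple of $\pi$.
\end{lemma}
\begin{proof}
Write $\nu=h\pi+\nu_s$ with $\nu_s$ singular.
By Jensen's inequality and differentiation of measures, for a.e. $\theta$,
\[
\E_\theta\log m_{\nu,N'}(Y)\leq\log m_{\nu,N'/2}(\theta)\to\log(h(\theta)\pi(\theta)).
\]
At a Lebesgue point with $0<\pi(\theta)<\infty$, the quantity $m_{\pi,N'}(\theta+z/\sqrt{N'})$ has lower limit at least $\pi(\theta)$, and it is at least $c\,e^{-\|z\|^2}$ for large $N'$.
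Fatou's lemma gives $\liminf\E_\theta\log m_{\pi,N'}(Y)\geq\log\pi(\theta)$.
Hence $U_N\leq\log h$ a.e. for each $N\in\cN$, and in particular $h>0$ a.e.

Deleting $\nu_s$ does not increase $U_N$, so $h$ is a constant by Theorem~\ref{th_log}.
Then $\E_\theta\log(h+m_{\nu_s,N}/m_{\pi,N})\leq\log h$, which forces $\nu_s=0$.
\end{proof}

\begin{theorem}\label{th_crit}
If $\pi$ is doubling and $\{P_N\}_{N>N_0}$ is jointly recurrent, then $\pi$ is unimprovable beyond $N_0$.
\end{theorem}
\begin{proof}
For priors with finite marginal densities, the identity of \cite{GLX06} and \cite{BGX08} reads
\begin{align}
U_{N'}(\theta)-U_N(\theta)=\frac12\int_N^{N'}\{R_s(\theta,\pi)-R_s(\theta,\nu)\}\,\dd s,\qquad N_0<N<N'. \label{GLX}
\end{align}
If $\nu$ is at least as good as $\pi$ beyond $N_0$, then $U_N(\theta)$ is nondecreasing in $N$, and Lemma~\ref{lem_limit} applies.
\end{proof}

Joint recurrence can hold although every $P_N$ is transient.
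We verify it by a version of Foster's drift criterion in which the sample size depends on the current state.

\begin{lemma}\label{lem_foster}
Let $V:\R^d\to[0,\infty)$ be measurable, let $\cN_1\subset\cN$ be countable, and let $c>0$.
Suppose that for every $\theta$ outside a compact set $A$ there is $N\in\cN_1$ with $P_NV(\theta)\leq V(\theta)-c$.
Then $\{P_N\}_{N\in\cN}$ is jointly recurrent.
\end{lemma}
\begin{proof}
Suppose that $f$ is bounded, is not a.e. constant, and satisfies $P_Nf\leq f$ a.e. for all $N\in\cN$.
We may assume that its essential infimum is zero.
Each $P_Nf$ is continuous and positive, so $f\geq b$ a.e. on $A$ for some $b>0$.
Let $b_\varepsilon$ be the essential infimum of $f+\varepsilon V$.
Then $b_\varepsilon\to0$ as $\varepsilon\downarrow0$.
For a.e. $\theta\notin A$, a suitable $N\in\cN_1$ gives
\[
(f+\varepsilon V)(\theta)\geq P_N(f+\varepsilon V)(\theta)+\varepsilon c\geq b_\varepsilon+\varepsilon c .
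\]
Thus $b_\varepsilon\geq\min(b,b_\varepsilon+\varepsilon c)$.
This means $b_\varepsilon\geq b$ for every $\varepsilon>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_hom}
Let $\pi$ be homogeneous and doubling.
Let $W$ be continuous on $\R^d\setminus\{0\}$ with $W(s\theta)=W(\theta)+\log s$ for $s>0$.
Suppose that every open ray from the origin contains a point at which $P_1W<W$.
Then $\{P_N\}_{N>0}$ is jointly recurrent, and $\pi$ is unimprovable.
\end{lemma}
\begin{proof}
By homogeneity, $(P_NW-W)(\theta)=(P_1W-W)(\sqrt N\theta)$.
The function $|W|\pi$ is locally integrable.
Lemma~\ref{lem_doubling} then shows that $\E_\pi[|W|\mid y]$ grows at most polynomially, so $P_NW$ is finite and continuous.
By compactness, there are $N_1,\dots,N_J$ and $c>0$ with $\min_iP_{N_i}W\leq W-2c$ on the annulus $1\leq\|\theta_0\|\leq2$.

Let $V=\max(W,0)$, with $V(0)=0$.
For $\theta=2^j\theta_0$ and $N=4^{-j}N_i$,
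\[
P_NV(\theta)=j\log2+P_{N_i}\max(W,-j\log2)(\theta_0).
\]
By Dini's theorem, the last term tends to $P_{N_i}W(\theta_0)$ uniformly on the annulus as $j\to\infty$.
So for large $j$ some $i$ gives $P_NV(\theta)\leq V(\theta)-c$.
Now apply Lemma~\ref{lem_foster} and Theorem~\ref{th_crit}.
\end{proof}

\section{Improvement of power priors}\label{sec_power}
We start with the priors \eqref{power}.
By Theorem~\ref{th_transfer}, $\pi_D$ gives an inadmissible estimator for every $D>2$, and by \eqref{second} it is asymptotically dominated by Stein's prior.

\begin{theorem}\label{th_power1}
For every $d\geq3$, there is $D_d>2$ such that $\pi_D$ is unimprovable for $2<D<D_d$.
\end{theorem}
\begin{proof}
Let $r=\|\theta\|$ and $W=\log r$.
If $F=r^a$ or $F=r^a\log r$ with $a>-d$, Taylor's formula gives
\[
\phi_1*F=F+\tfrac12\Delta F+\tfrac18\Delta^2F+O(r^{a-6}\log r),\qquad r\to\infty.
\]
Take $D=2$.
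Off the origin we have $\Delta r^{2-d}=0$, $\Delta(r^{2-d}\log r)=(2-d)r^{-d}$ and $\Delta r^{-d}=2dr^{-d-2}$.
Therefore
\[
\E_{\pi_2}[W\mid y]=\log\|y\|-\frac{d-2}{2\|y\|^2}-\frac{d(d-2)}{4\|y\|^4}+O(\|y\|^{-6}\log\|y\|).
\]
This function is locally bounded.
We apply Taylor's formula to its three leading terms, using $\Delta\log r=(d-2)r^{-2}$ and $\Delta r^{-2}=-2(d-4)r^{-4}$.
The terms of order $r^{-2}$ cancel, and
\[
P_1W-W=\frac{d-2}{r^4}\left(-\frac{d-4}4+\frac{d-4}2-\frac d4\right)+O(r^{-6}\log r)=-\frac{d-2}{r^4}+O(r^{-6}\log r).
\]
Fix $r$ at which this is negative.
The function $\E_{\pi_D}[W\mid y]$ is continuous in $D$, and by Lemma~\ref{lem_doubling} it is at most $\log(\|y\|+C)$ for $2\leq D\leq d$.
By Fatou's lemma, $P_1W<W$ still holds at radius $r$ when $D$ is close to $2$.
Lemma~\ref{lem_hom} completes the proof.
\end{proof}

For larger $D$, a second shrinkage factor does work.

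\begin{theorem}\label{th_power2}
If $d\geq3$ and $4d/(d+2)\leq D'<D\leq d$, then $R_N(\theta,\pi_{D'})<R_N(\theta,\pi_D)$ for all $\theta$ and $N$.
\end{theorem}
\begin{proof}
By scaling we take $N=1$.
For any homogeneous prior of effective dimension $D$, differentiating $\int\phi_1(y-s\theta)\pi(\dd\theta)=s^{-D}m_{\pi,1}(y)$ at $s=1$ gives
\begin{align}
\E_\pi[\theta^\top(\theta-y)\mid y]=D. \label{euler}
\end{align}
Equivalently, $\dv\hat\theta_\pi+\|\hat\theta_\pi\|^2=D+y^\top\hat\theta_\pi$.
Stein's lemma then gives $\theta^\top\E_\theta\hat\theta_\pi=\E_\theta\|\hat\theta_\pi\|^2-D$, so that
\begin{align}
R_1(\theta,\pi)=\|\theta\|^2+\E_\theta\big[2D-\|\hat\theta_\pi(Y)\|^2\big]. \label{riskhom}
\end{align}

Write $\hat\theta_{\pi_D}(y)=\delta(r)y/r$ with $r=\|y\|$, and let $4d/(d+2)\leq D<d$.
Representing $\pi_D$ as a normal scale mixture gives $\delta=r(1-\E\lambda)>0$, where $\lambda\in(0,1)$ has density proportional to
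\[
\lambda^{(d-D)/2-1}(1-\lambda)^{D/2-1}e^{-\lambda r^2/2}.
\]
We use two standard monotonicity properties.
First, $\E\lambda$ decreases strictly from $(d-D)/d$ as $r$ increases.
Second, $r^2\E\lambda$ is nondecreasing.
Indeed, $s=r^2\lambda$ has density proportional to $s^{(d-D)/2-1}(1-s/r^2)_+^{D/2-1}e^{-s/2}$, which has a monotone likelihood ratio in $r$ because $D>2$.
Hence, for $r>0$,
\begin{align}
\delta'\leq1+\E\lambda<2-D/d\leq D/2. \label{slope}
\end{align}

With $b=r-(d-1)/r$, equation \eqref{euler} becomes $\delta'=D+b\delta-\delta^2$.
Thus $z=\partial\delta/\partial D$ satisfies $z'=1+(b-2\delta)z$.
The function $G=1-\delta z$ tends to $1$ as $r\to0$.
At a zero of $G$ we would have $z=1/\delta$, and then
\[
G'=\frac{\delta^2-b\delta-\delta'}{\delta}=\frac{D-2\delta'}{\delta}>0
\]
by \eqref{slope}.
So $G$ has no first zero, and $\partial(2D-\delta^2)/\partial D=2G>0$.
Since $\delta$ is continuous in $D$ up to $D=d$, the result follows from \eqref{riskhom}.
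\end{proof}

The bound $4d/(d+2)$ tends to $4$.
Corollary~\ref{cor_main} below shows that this limit cannot be lowered, even if all priors are admitted as competitors.

\section{Unimprovability of double shrinkage and block-wise Stein priors}\label{sec_double}
We treat matrices and blocks together.
Fix $p_1,\dots,p_B\geq1$, and let the mean be $M=(M_1,\dots,M_B)$ with $M_b\in\R^{n_b\times p_b}$ and $n_b\geq p_b+2$.
Put
\[
\xi(M)=\left(\frac{M_1^\top M_1}{\sqrt{2n_1}},\dots,\frac{M_B^\top M_B}{\sqrt{2n_B}}\right),\qquad k=\sum_{b=1}^B\frac{p_b(p_b+1)}2 .
\]
We identify tuples of symmetric matrices with $\R^k$ through the Frobenius inner product, and we write $\tr\xi=\sum_b\tr\xi_b$.
Let $\cC\subset\R^k$ be the closed cone of positive semidefinite tuples.
Fix $D>0$ and a function $\psi$ that is smooth and positive on a neighborhood of $\cC\setminus\{0\}$ and homogeneous of degree $D/2-k$.
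Consider
\begin{align}
\pi(M)=\psi(\xi(M))\prod_{b=1}^B\det(M_b^\top M_b)^{-(n_b-p_b-1)/2}. \label{general}
\end{align}
The determinants cancel the Jacobians of the maps $M_b\mapsto M_b^\top M_b$.
Hence the image of $\pi$ under $\xi$ is proportional to $\psi(\xi)\dd\xi$ on $\cC$, and $\pi$ is homogeneous with effective dimension $D$.
It is doubling by the remarks in Section~\ref{sec_inad}.

When the $n_b$ are large, inference on $\xi$ is again approximately a normal mean problem.
Since $\xi$ is quadratic in $M$, the prior in that problem has effective dimension $D/2$.
This is why the critical value moves from two to four.

Let $Q$ be Eaton's kernel for the limit problem: from $\xi\in\cC$, draw $Z\sim{\rm N}_k(\xi,I_k)$, and then draw $\xi'\in\cC$ with density proportional to $\psi(\xi')e^{-\|\xi'-Z\|^2/2}$.
By \eqref{euler}, $\E[\|\xi'\|^2\mid Z]\leq D+\|Z\|^2$.
So, by Fatou's lemma, $QW$ is upper semicontinuous whenever $W\leq C+\log(1+\|\xi\|)$.
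The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem_approx}
Consider a sequence of problems with $\min_bn_b\to\infty$ and means $M^{(j)}$ such that $\xi(M^{(j)})\to\xi_0$.
Let $W_j$ and $W$ be measurable functions on $\cC\setminus\{0\}$, all at most $C+\log(1+\|\xi\|)$, with $\limsup_jW_j\leq W$ pointwise.
Then
\[
\limsup_{j\to\infty}P_1(W_j\circ\xi)(M^{(j)})\leq QW(\xi_0).
\]
\end{lemma}

\begin{lemma}\label{lem_drift}
Fix $\omega\in\cC$ with $\|\omega\|=1$, and let $\rho\omega+X_\rho$ have distribution $Q(\rho\omega,\cdot)$.
\begin{enumerate}
\item[(a)] Every moment of $X_\rho$ is bounded as $\rho\to\infty$.
\item[(b)] There is $\beta(\omega)\geq0$, which is positive if $\omega\in\partial\cC$, such that
\[
\limsup_{\rho\to\infty}\rho^2\big(\E\log\|\rho\omega+X_\rho\|-\log\rho\big)\leq\frac{D-4}2-\beta(\omega).
\]
\item[(c)] If $\omega$ is an interior point of $\cC$, then $\rho\,\E X_\rho\to\nabla\log\psi(\omega)$ and $\E X_\rho X_\rho^\top\to2I_k$.
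\end{enumerate}
\end{lemma}

\begin{theorem}\label{th_four}
Suppose that $D<4$, or that $D=4$ and $k\geq2$.
Then there is $n_0$, depending only on $\psi$ and $p_1,\dots,p_B$, such that the prior \eqref{general} is unimprovable whenever $\min_bn_b\geq n_0$.
\end{theorem}
\begin{proof}
Let $\Gamma=\{\omega\in\cC:\|\omega\|=1\}$.
We first find a continuous $W$ on $\cC\setminus\{0\}$ with $W(s\xi)=W(\xi)+\log s$ such that
\begin{align}
\text{for every }\omega\in\Gamma\text{ there is }\rho>0\text{ with }QW(\rho\omega)<W(\rho\omega). \label{inward}
\end{align}
If $D<4$, then $W_0=\log\|\xi\|$ has this property by Lemma~\ref{lem_drift}(b).

Let $D=4$ and $k\geq2$.
The function $\omega\mapsto\inf_\rho(QW_0-W_0)(\rho\omega)$ is upper semicontinuous.
By Lemma~\ref{lem_drift}(b), it is negative on the compact set $\Gamma\cap\partial\cC$, so it is at most some $-c<0$ there.
Take a linear form $l$ on $\R^k$ that is not proportional to the trace, and put $\varphi=l(\xi)/\tr\xi$.
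The gradient of $\varphi$ does not vanish on $\Gamma$.
For large $\alpha$, the function $a=-e^{\alpha\varphi}$ therefore satisfies
\[
\Delta a+(\nabla\log\psi)^\top\nabla a=-e^{\alpha\varphi}\big(\alpha^2\|\nabla\varphi\|^2+O(\alpha)\big)<0\qquad\text{on }\Gamma.
\]
It is homogeneous of degree zero and bounded on $\cC\setminus\{0\}$.
Let $W=W_0+\eta a$, where $\eta>0$ and $2\eta\sup|a|<c$.
Then \eqref{inward} holds at boundary points.
At an interior point $\omega$, Taylor's formula and Lemma~\ref{lem_drift} give
\[
\limsup_{\rho\to\infty}\rho^2(QW-W)(\rho\omega)\leq\eta\big(\Delta a+(\nabla\log\psi)^\top\nabla a\big)(\omega)<0 .
\]
This proves \eqref{inward}.

We claim that $\frac12W\circ\xi$ satisfies the hypothesis of Lemma~\ref{lem_hom} when $\min_bn_b$ is large.
Otherwise there is a sequence of problems with $\min_bn_b\to\infty$, each having a ray on which $P_1(W\circ\xi)\geq W\circ\xi$.
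The image of the $j$th ray under $\xi$ is the ray through some $\omega_j\in\Gamma$.
Along a subsequence, $\omega_j\to\omega$.
Take $\rho$ from \eqref{inward}, and take $M^{(j)}$ on the $j$th ray with $\xi(M^{(j)})=\rho\omega_j$.
Lemma~\ref{lem_approx} yields $W(\rho\omega)\leq QW(\rho\omega)$, a contradiction.
\end{proof}

The condition $k\geq2$ at $D=4$ is needed: the case $k=1$ is the power prior $\pi_4$, which can be improved by Theorem~\ref{th_power2}.

\begin{corollary}\label{cor_main}
Each of the following priors is unimprovable, although its generalized Bayes estimator is inadmissible for every $N$.
\begin{enumerate}
\item[(a)] $\pi_D$, for fixed $2<D<4$ and all large $d$.
\item[(b)] $\pi_{\rm SVS}(M)\|M\|^{-\gamma}$, for fixed $p\geq2$, fixed $p^2+p-4\leq\gamma<p^2+p-2$, and all large $n$.
\item[(c)] $\pi_{\rm BS}$ with two blocks, whenever $\min(d_1,d_2)$ exceeds an absolute constant.
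\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{th_transfer} and \ref{th_four}.
In (a), take $B=p_1=1$ and $\psi=\xi^{D/2-1}$.
In (b), take $B=1$ and $\psi=(\tr\xi)^{-\gamma/2}$, so that $D=p^2+p-\gamma\in(2,4]$ and $k\geq3$.
In (c), take $B=2$, $p_1=p_2=1$ and $\psi=1$, so that $k=2$ and $D=4$.
\end{proof}

In case (c), for every $N$ and every homogeneous prior $\nu$ that is not a multiple of $\pi_{\rm BS}$, there is $\theta$ with $R_N(\theta,\nu)>R_N(\theta,\pi_{\rm BS})$.
This includes $\nu=\pi_{\rm BS}(\theta)\|\theta\|^{-\gamma}$ for all $0<\gamma<4$, which disproves the conjecture of Brown and Zhao in the form stated in the Introduction.
There is no conflict with \eqref{second}, which describes a fixed $\theta$, because the set on which the risk is increased shrinks at the rate $N^{-1/2}$.

Next, consider the model $\theta_i\sim{\rm N}(\mu,\tau^2)$, independently for $i=1,\dots,d$, with the uniform hyperprior on $(\mu,\tau^2)$.
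For $d\geq4$, it induces the prior
\[
\pi_{\rm H}(\theta)=\Big(\sum_{i=1}^d(\theta_i-\bar\theta)^2\Big)^{-(d-3)/2},
\]
where $\bar\theta$ is the average of the $\theta_i$.
After a rotation, this is the block-wise Stein prior with block sizes $d-1$ and $1$.
Its effective dimension is three, so its estimator is inadmissible.

\begin{theorem}\label{th_hier}
The prior $\pi_{\rm H}$ is unimprovable for all large $d$.
\end{theorem}
\begin{proof}
Write $\theta=(x,u)\in\R^n\times\R$ after the rotation, where $n=d-1$, and let $\xi=\|x\|^2/\sqrt{2n}$.
The kernel $P_1$ acts on $x$ as the kernel of \eqref{general} with $k=1$ and $\psi=1$, and it independently adds ${\rm N}(0,2)$ noise to $u$.
Put
\[
w(\xi,u)=\log(\xi+u^2)-\eta\left(\frac{\xi}{\xi+u^2}\right)^{1/2},\qquad\Gamma=\{(\xi,u):\xi\geq0,\ \xi+u^2=1\}.
\]
On $\Gamma$, the second derivatives of the logarithmic term are $-1$ in $\xi$ and $4\xi-2$ in $u$.
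So we can fix $\eta>0$ such that, on $\Gamma$, we have $\partial_\xi^2w<0$ for $\xi\geq1/4$ and $\partial_u^2w<0$ for $\xi\leq1/4$.

We apply Lemma~\ref{lem_hom} to $\frac12w(\xi,\varepsilon u)$ for a small $\varepsilon>0$.
Each ray in the $\theta$-space corresponds to a point $(\xi_0,u_0)\in\Gamma$ through $(\xi,\varepsilon u)=(\rho\xi_0,\sqrt\rho u_0)$, $\rho>0$.
When $Q$ is used for the first coordinate, the expected change of $w(\xi,\varepsilon u)$ from such a point is
\[
T(\xi_0,u_0,\rho,\varepsilon)=\E\,w\big(\xi_0+X/\rho,\ u_0+\varepsilon\sqrt{2/\rho}\,G\big)-w(\xi_0,u_0).
\]
Here $\rho\xi_0+X\sim Q(\rho\xi_0,\cdot)$, and $G\sim{\rm N}(0,1)$ is independent of $X$.
For fixed $\rho$, Fatou's lemma shows that $T$ is upper semicontinuous in the other arguments.

If $\xi_0\geq1/4$, Lemma~\ref{lem_drift}(a), (c) and Taylor's formula give
\[
\limsup_{\rho\to\infty}\rho^2T(\xi_0,u_0,\rho,0)\leq\partial_\xi^2w(\xi_0,u_0)<0 .
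\]
By compactness, we can fix $\varepsilon>0$ such that $\inf_\rho T<0$ at all these points.
If $0<\xi_0<1/4$, the same expansion gives $\limsup\rho T\leq\varepsilon^2\partial_u^2w(\xi_0,u_0)<0$.
If $\xi_0=0$, then $X>0$ has a distribution that does not depend on $\rho$.
Jensen's inequality for the first term of $w$ and Fatou's lemma for the second give $\limsup\sqrt\rho\,T\leq-\eta\,\E\sqrt X<0$.
Hence $\inf_\rho T<0$ everywhere on $\Gamma$.

Suppose that the hypothesis of Lemma~\ref{lem_hom} fails for a sequence $n\to\infty$, on rays corresponding to points $(\xi_j,u_j)\to(\xi_0,u_0)$ of $\Gamma$.
Choose $\rho$ with $T(\xi_0,u_0,\rho,\varepsilon)<0$.
Lemma~\ref{lem_approx}, applied to $W_j(\xi')=\E\,w(\xi',\sqrt\rho u_j+\varepsilon\sqrt2G)$, gives $T(\xi_0,u_0,\rho,\varepsilon)\geq0$, a contradiction.
\end{proof}

Unimprovability involves all $N>0$.
If dominance is required only at large integer sample sizes, it still rules out any first-order gain near the origin, which is the target of the second shrinkage factor.

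\begin{theorem}\label{th_integer}
Let $\pi$ be homogeneous, doubling and unimprovable.
Suppose that $R_N(\cdot,\nu)\leq R_N(\cdot,\pi)$ for all sufficiently large integers $N$.
Then, for every $a\in\R^d$, as $N\to\infty$ through the integers,
\[
N\{R_N(a/\sqrt N,\pi)-R_N(a/\sqrt N,\nu)\}\to0 .
\]
\end{theorem}
\begin{proof}
Since $\hat\theta_\nu$ is the gradient of a convex function,
\[
(\hat\theta_\nu(Y)-y)^\top(Y-y)\geq(\hat\theta_\nu(y)-y)^\top(Y-y).
\]
Under $\theta=y$, the direction of $Y-y$ is uniform, so $R_N(y,\nu)\geq\|\hat\theta_\nu(y)-y\|^2/(2d)$.
Lemma~\ref{lem_doubling} gives $R_N(y,\pi)\leq C/N$.
Hence $\|\nabla\log m_{\nu,N}\|\leq C\sqrt N$ for large integers $N$.

For $N/2\leq N'<N$, the function $m_{\nu,N'}$ is the convolution of $m_{\nu,N}$ with a normal density of variance at most $1/N$.
Thus $m_{\nu,N'}(0)\leq Cm_{\nu,N}(0)$.
Let $\nu_j$ be the image of $\nu$ under $\theta\mapsto\sqrt j\theta$, normalized by $m_{\nu_j,1}(0)=1$.
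Iterating the last inequality gives $\limsup_jm_{\nu_j,s}(0)<\infty$ for every $s>0$.

Therefore every subsequence has a further subsequence along which $\nu_j$ converges vaguely to a prior $\nu_\infty$.
By the same bound, the estimator for $\nu_j$ at sample size $s_j=\lceil sj\rceil/j$ converges pointwise to that for $\nu_\infty$ at sample size $s$.
Homogeneity of $\pi$ gives $R_{s_j}(\cdot,\nu_j)\leq R_{s_j}(\cdot,\pi)$ for large $j$.
By Fatou's lemma,
\[
R_s(\theta,\nu_\infty)\leq\liminf_jR_{s_j}(\theta,\nu_j)\leq\limsup_jR_{s_j}(\theta,\nu_j)\leq R_s(\theta,\pi)
\]
for all $\theta$ and $s>0$.
So $\nu_\infty$ is a multiple of $\pi$, and equality holds throughout.
Taking $s=1$ and $\theta=a$ proves the theorem.
\end{proof}

In contrast, scaling shows that the estimator \eqref{exact} lowers the risk at $a/\sqrt N$ by a fixed positive multiple of $1/N$.

Our proofs do not give numerical values for the dimension thresholds in this section.
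They also do not decide whether $\pi_{\rm SVS}$ itself with $p\geq2$, or $\pi_{\rm BS}$ with three or more large blocks, can be improved by one prior for all $N>0$.
In those cases $D\geq6$.

\section{Unimprovability near the uniform prior}\label{sec_periodic}
The uniform prior is improved by Stein's prior for every $N$.
We show that arbitrarily small perturbations destroy this property, even if only large sample sizes are considered.

Let $\pi$ be smooth, positive and periodic with respect to a lattice of full rank.
It is doubling, being bounded above and below.
For $d\geq3$, its estimator is inadmissible for every $N$ by Brown's integral condition, since $m_{\pi,N}$ is bounded below.
It is also asymptotically dominated by another prior.
Indeed, the operator $-\dv(\pi\nabla\,\cdot\,)$ has a Green's function comparable to $\|\theta-x\|^{2-d}$ \citep{LSW63}.
So there is a bounded smooth $h>0$ with $\dv(\pi\nabla h)<0$, and then $s>0$ in \eqref{flow}.

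\begin{theorem}\label{th_periodic}
Let $\pi$ be smooth, positive and periodic, and suppose that $e^\top\nabla\pi\not\equiv0$ for every unit vector $e$.
Then $\{P_N\}_{N\in\cN}$ is jointly recurrent for every unbounded set $\cN$.
In particular, $\pi$ is unimprovable beyond every $N_0$.
\end{theorem}
\begin{proof}
Integrals in this proof are over the torus, and a bar denotes the mean with respect to $\pi$.
On the torus, $P_N$ has a continuous positive transition density and invariant measure $\pi$.
Hence, for continuous periodic $g$, the series $\sum_{j\geq0}P_N^j(g-\bar g)$ solves $\chi-P_N\chi=g-\bar g$, and it is a bounded linear function of $g$ in the supremum norm.

The function $P_N\theta-\theta=N^{-1}\phi_N*\nabla\log m_{\pi,N}$ is periodic.
It has mean zero because $\int\nabla m_{\pi,N}=0$.
Fix $N_1\in\cN$.
Then there is a periodic vector field $\chi$ such that $F(\theta)=\theta+\chi(\theta)$ satisfies $P_{N_1}F=F$, and this equation shows that $F$ is smooth.
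Each $b_N=P_NF-F$ is periodic with mean zero.

We claim that for every unit vector $e$ there is $N\in\cN$ with $e^\top b_N\not\equiv0$.
Suppose not, and let $f=e^\top F$.
For $t=1/N$, write $m_t=m_{\pi,N}$, $f_t(y)=\E_\pi[f\mid y]$ and $J_t=m_t\nabla f_t$.
These functions are smooth in $t\geq0$, with $m_0=\pi$ and $f_0=f$.
The heat equation gives $\partial_tf_t=\frac12\Delta f_t+(\nabla\log m_t)^\top\nabla f_t$, and hence
\[
\partial_tP_{1/t}f=\phi_{1/t}*\frac{\dv J_t}{m_t},\qquad\partial_tJ_t=\tfrac12\Delta J_t+(\nabla^2\log m_t)J_t .
\]
Since $P_{1/t}f=f$ along a sequence $t\to0$, the first two derivatives of $P_{1/t}f$ at $t=0$ vanish.
With $H=\nabla^2\log\pi$, this means
\[
\dv(\pi\nabla f)=0,\qquad\dv(\pi H\nabla f)=0 .
\]
Multiply the first equation by $e^\top\nabla\log\pi$ and the second by $e^\top\chi$, integrate by parts, and add.
We get $\int(\nabla f)^\top H\nabla f\,\pi=0$.
On the other hand, differentiating $\Delta f+(\nabla\log\pi)^\top\nabla f=0$ and integrating against $\pi\nabla f$ gives
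\[
\int\|\nabla^2f\|^2\pi=\int(\nabla f)^\top H\nabla f\,\pi .
\]
So $\nabla f$ is constant, and it equals $e$ because $\chi$ is periodic.
Then $e^\top\nabla\pi\equiv0$, contrary to the assumption.

By the claim and compactness of the sphere, there are $N_1,\dots,N_J\in\cN$ such that $g_e=\min_je^\top b_{N_j}$ is negative somewhere for every $e$.
Also $g_e\leq0$, since $b_{N_1}=0$.
Hence $\bar g_e\leq-4c$ for some $c>0$ and all $e$.
Let $\chi_e$ be the solution of $\chi_e-P_{N_1}\chi_e=g_e-\bar g_e$ given by the series above.
It is uniformly bounded and is Lipschitz in $e$ in the supremum norm.

Put $V_e=e^\top F+\eta\chi_e$, where $\eta>0$ is small.
Where $g_e\geq-2c$,
\[
P_{N_1}V_e-V_e=\eta(\bar g_e-g_e)\leq-2c\eta .
\]
Elsewhere, some $j$ gives $P_{N_j}V_e-V_e\leq-2c+2\eta\sup|\chi_e|\leq-2c\eta$.

Finally, let $V(\theta)=V_{\theta/\|\theta\|}(\theta)$ and $V(0)=0$.
Then $V-\|\theta\|$ is bounded.
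With $e=\theta/\|\theta\|$ and $\theta'\neq0$,
\[
|V(\theta')-V_e(\theta')|\leq\|\theta'\|-e^\top\theta'+C\left\|\frac{\theta'}{\|\theta'\|}-e\right\|\leq C\,\frac{\|\theta'-\theta\|^2+\|\theta'-\theta\|}{\|\theta\|}.
\]
The steps of each $P_{N_j}$ have bounded second moments by Lemma~\ref{lem_doubling}.
Therefore $\min_jP_{N_j}V\leq V-c\eta$ outside a ball.
Lemma~\ref{lem_foster}, applied to $V$ plus a constant, and Theorem~\ref{th_crit} complete the proof.
\end{proof}

The theorem applies to $\pi(\theta)=\exp(\varepsilon\sum_i\cos\theta_i)$ for every $\varepsilon\neq0$.
Thus asymptotic domination of a prior does not imply that any prior dominates it for all large $N$.

\section{Bayesian prediction}\label{sec_pred}
We turn to prediction of an independent $\widetilde Y\sim{\rm N}_d(\theta,I_d)$ from $Y$.
The Bayesian predictive density and its Kullback--Leibler risk are
\[
\hat p_\pi(\tilde y\mid y)=\E_\pi[\phi_1(\tilde y-\theta)\mid y],\qquad R_N^{\rm KL}(\theta,\pi)=\E_\theta\log\frac{\phi_1(\widetilde Y-\theta)}{\hat p_\pi(\widetilde Y\mid Y)} .
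\]
In this problem the criterion applies directly to integer sample sizes.

\begin{theorem}\label{th_pred}
Let $\pi$ be doubling, and let $\cN$ be either $(N_0,\infty)$ or the set of integers in this interval.
Suppose that $\{P_N\}_{N\in\cN}$ is jointly recurrent.
If $R_N^{\rm KL}(\theta,\nu)\leq R_N^{\rm KL}(\theta,\pi)$ for all $\theta$ and all $N\in\cN$, then $\nu$ is a multiple of $\pi$.
\end{theorem}
\begin{proof}
By sufficiency of the pooled mean, as in \cite{GLX06},
\[
\log\frac{\hat p_\nu(\widetilde Y\mid Y)}{\hat p_\pi(\widetilde Y\mid Y)}=\ell_{N+1}\Big(\frac{NY+\widetilde Y}{N+1}\Big)-\ell_N(Y).
\]
Taking expectations gives
\begin{align}
R_N^{\rm KL}(\theta,\pi)-R_N^{\rm KL}(\theta,\nu)=U_{N+1}(\theta)-U_N(\theta). \label{KL}
\end{align}
Hence $U_N\leq U_{N+1}\leq U_{N+2}\leq\cdots$ for $N\in\cN$, and Lemma~\ref{lem_limit} applies.
\end{proof}

Theorems~\ref{th_power1}, \ref{th_four} and \ref{th_hier} were proved by establishing joint recurrence, so they hold under the Kullback--Leibler loss as well.
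Theorem~\ref{th_power2} carries over by \eqref{GLX} and \eqref{KL}.
For the priors of Theorem~\ref{th_periodic}, no other prior predicts at least as well at all sufficiently large integer sample sizes.

\appendix

\section{High-dimensional limit of the Markov kernel}

\begin{proof}[Proof of Lemma~\ref{lem_approx}]
Put $S_b=Y_b^\top Y_b$ and $Z_b=(S_b-n_bI)/\sqrt{2n_b}$, and let $Z=(Z_1,\dots,Z_B)$.
Writing $Y_b=M_b+E_b$, the cross term $M_b^\top E_b$ has second moment $O(\sqrt{n_b})$.
By the central limit theorem for $E_b^\top E_b$, the vector $Z$ converges in distribution to ${\rm N}_k(\xi_0,I_k)$, and $\E\|Z\|^2$ is bounded.

Under the prior, $M_b'=O_bK_b^{1/2}$, where $K_b=\sqrt{2n_b}\,\xi_b'$ and the $O_b$ are independent and uniform on the Stiefel manifolds.
So the posterior density of $\xi'$ is proportional to $\psi(\xi')\prod_bL_b$, where, omitting the block index,
\[
L=e^{-\tr K/2}\,\E\exp\tr(A^\top X),\qquad A=S^{1/2}K^{1/2}.
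\]
Here $X$ is a $p\times p$ corner of a Haar orthogonal $n\times n$ matrix.
For $n\geq2p$, its density is proportional to $\det(I-X^\top X)^{q/2}$ on $X^\top X\prec I$, with $q=n-2p-1$ \citep[Chapter 7]{Eaton89}.

Let $\tau(X)=\sum_{i\geq2}\tr(X^\top X)^i/i$, which is infinite outside this domain.
The density is proportional to $\exp\{-q\|X\|^2/2-q\tau(X)/2\}$.
Completing the square gives
\begin{align}
L=\exp\left\{\frac{\tr K(S-qI)}{2q}\right\}\frac{\E\exp\{-q\tau(A/q+G/\sqrt q)/2\}}{\E\exp\{-q\tau(G/\sqrt q)/2\}}, \label{L}
\end{align}
where $G$ is a standard normal $p\times p$ matrix.
The denominator tends to one.
We draw three consequences, the last two of which hold for all sufficiently large $n$.

First, suppose that $Z\to z$, with $\xi'$ fixed.
For fixed $G$, the matrix $X=A/q+G/\sqrt q$ satisfies $\sqrt nX^\top X\to\sqrt2\,\xi'$, so $q\tau(X)/2\to\|\xi'\|^2/2$.
By bounded convergence,
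\begin{align}
L\to\exp\{\tr(\xi'z)-\|\xi'\|^2/2\}. \label{LAN}
\end{align}

Second, $\tau(X)\geq\tr(X^\top X)^2/2\geq s\|X\|^2-ps^2/2$ for every $s\geq0$.
Inserting this before completing the square gives
\[
L\leq C\exp\left\{\frac{pqs^2}4+\frac{\tr K(S-q(1+s)I)}{2q(1+s)}\right\}.
\]
Choose $s$ by $q(1+s)=n+\sqrt{2n}(2\|Z\|+1)$.
Then
\[
S-q(1+s)I\preceq-\sqrt{2n}(\|Z\|+1)I,\qquad q(1+s)\leq2n(\|Z\|+1),\qquad qs^2\leq C(1+\|Z\|^2).
\]
Therefore
\begin{align}
L\leq C\exp\{C\|Z\|^2-\tr\xi'/2\}. \label{upper}
\end{align}

Third, suppose that $\|\xi'\|\leq1/(1+\|Z\|)$.
Then the first exponent in \eqref{L} is bounded, and $\|A\|^2=\tr KS\leq Cn^{3/2}$.
On the event $\|G\|\leq1$, the argument of $\tau$ in the numerator has norm at most $Cn^{-1/4}$, so $q\tau\leq C$.
Hence $L\geq c$.
Multiplying over the blocks, we obtain
\begin{align}
\int_\cC\psi(\xi')\prod_bL_b\,\dd\xi'\geq c\,(1+\|Z\|)^{-D/2}. \label{lower}
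\end{align}

Let $T_j(Z)$ be the posterior mean of $W_j(\xi')$ in the $j$th problem, and let $T(z)$ be the posterior mean of $W(\xi')$ in the limit problem.
If $z_j\to z$, then \eqref{LAN} and \eqref{upper} give $\limsup_jT_j(z_j)\leq T(z)$.
Here we use dominated convergence for the normalizing constant and Fatou's lemma for the numerator.

By \eqref{upper} and \eqref{lower}, the posterior mean of $e^{\tr\xi'/4}$ is at most $Ce^{C\|Z\|^2}$.
Since $\|\xi'\|\leq\tr\xi'$, two applications of Jensen's inequality give $T_j(Z)\leq C+2\log(1+\|Z\|)$.
This upper bound is uniformly integrable because $\E\|Z\|^2$ is bounded.
Skorokhod's representation and Fatou's lemma now give $\limsup_j\E T_j(Z)\leq QW(\xi_0)$.
\end{proof}

\section{Drift of the limit kernel}

\begin{proof}[Proof of Lemma~\ref{lem_drift}]
Let $G=Z-\rho\omega\sim{\rm N}_k(0,I_k)$.
Given $G$, the distribution of $X_\rho$ is proportional to $e^{-\|x-G\|^2/2}\mu_\rho(\dd x)$, where
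\[
\mu_\rho(\dd x)=\frac{\psi(\omega+x/\rho)}{\psi(\omega)}\,1\{x\in\cC-\rho\omega\}\,\dd x .
\]
The sets $\cC-\rho\omega$ contain $\cC$ and increase to the convex cone $\mathcal T=\cC+\R\omega$.
For $\rho\geq2$ and $r\geq1$,
\[
\mu_\rho(\cB(0,1))\geq c,\qquad\mu_\rho(\cB(0,r))\leq Cr^{k+D/2}.
\]
The second bound is clear for $r\leq\rho/2$.
For larger $r$, homogeneity bounds the mass by $C\rho^{k-D/2}(3r)^{D/2}$.

It follows that $\E[e^{\|X_\rho-G\|^2/4}\mid G]\leq Ce^{C\|G\|^2}$, and hence $\E[\|X_\rho\|^j\mid G]\leq C_j(1+\|G\|)^j$ for every $j$.
This proves (a).
Since $\mu_\rho$ converges to Lebesgue measure on $\mathcal T$ in total variation on bounded sets, the same bounds show that all moments of $(G,X_\rho)$ converge to those of $(G,X)$.
Here $X$ given $G$ has distribution ${\rm N}_k(G,I_k)$ conditioned on $\mathcal T$.

We compute two moments of the limit.
The cone $\mathcal T$ is invariant under translation along $\omega$, so $\E(\omega^\top X)^2=2$.
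Put $b(G)=\E[X\mid G]-G$.
Lebesgue measure on $\mathcal T$ has effective dimension $k$, so \eqref{euler} gives
\[
\E[\|X-G\|^2\mid G]=k-G^\top b .
\]
The conditional covariance of $X$ is the Jacobian matrix of $G+b(G)$, so the same quantity equals $k+\dv b+\|b\|^2$.
Averaging the two expressions and using Stein's lemma, we find
\[
\E\|X-G\|^2=k+\tfrac12\E\|b(G)\|^2 .
\]
Let $\beta(\omega)=\E\|b(G)\|^2/4$.
If $\omega\in\partial\cC$, then $\mathcal T$ lies in a closed half-space.
Since $G+b(G)$ lies in that half-space, $\beta(\omega)>0$.

Now let $\zeta=\|\rho\omega+X_\rho\|^2/\rho^2-1=2\omega^\top X_\rho/\rho+\|X_\rho\|^2/\rho^2$.
The prior $\psi(\xi)\dd\xi$ on $\cC$ has effective dimension $D/2$.
So \eqref{euler} gives
\[
\E[\|\xi'\|^2\mid Z]=D+\|Z\|^2-\E[\|\xi'-Z\|^2\mid Z].
\]
Since $\E\|Z\|^2=\rho^2+k$, we obtain
\[
\rho^2\E\zeta=D+k-\E\|X_\rho-G\|^2\to D-2\beta(\omega),\qquad\rho^2\E\zeta^2\to8,\qquad\rho^2\E\zeta^3\to0 .
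\]
Part (b) follows from the inequality $\frac12\log(1+\zeta)\leq\zeta/2-\zeta^2/4+\zeta^3/6$, which holds for all $\zeta>-1$.

If $\omega$ is an interior point, then $\mathcal T=\R^k$ and $X\sim{\rm N}_k(0,2I_k)$.
On a ball $\|x\|\leq c\rho$, the density of $\mu_\rho$ is $1+x^\top\nabla\log\psi(\omega)/\rho+O(\|x\|^2/\rho^2)$.
Hence, uniformly for $\|G\|\leq\rho^{1/4}$,
\[
\E[X_\rho\mid G]=G+\rho^{-1}\nabla\log\psi(\omega)+O\big(\rho^{-2}(1+\|G\|)^3\big).
\]
By the conditional moment bounds, the event $\|G\|>\rho^{1/4}$ contributes $o(\rho^{-1})$ to $\E X_\rho$.
This proves (c).
\end{proof}

\end{document}
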